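# Uniform bounds and efficiency of the NPMLE for smooth functionals in interval censoring problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth functionals of the nonparametric maximum likelihood estimator (NPMLE) for interval censored data on a bounded interval, with a fixed or random number of observation times. We assume that the observation intervals have Lipschitz densities and that the intensity of the observation times is bounded away from zero. If the density of the intervals is also bounded away from zero on the diagonal, the NPMLE is shown to be efficient at *every* underlying distribution, including discrete and singular ones. For linear functionals with a Lipschitz weight, the remainder in the efficient expansion has root mean square $O(n^{-2/3}(\log n)^{3/2})$, uniformly over all distributions. Where the diagonal condition fails, a lower bound on the underlying density can take its place. For separated observation times we show that strict monotonicity of the distribution function suffices for efficiency, and that a short flat piece can destroy it.

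*Key words and phrases.* Nonparametric maximum likelihood, mixed case interval censoring, asymptotic efficiency, integral equations, maximum principle.

## 1 Introduction

Without censoring, the empirical distribution function estimates the moments of a bounded variable efficiently, whatever its distribution. For interval censored data the corresponding theory requires a density which stays away from zero. This excludes an onset time that cannot fall in certain periods, or that has an atom. It even excludes a beta density which vanishes at an endpoint. Unlike conditions on the visits, which are observed, such a condition is hard to check. This paper examines when it is needed.

The answer is different in the following two situations.

**Separated case.** Successive observation times are at least a fixed distance apart.

**Non-separated case.** The density $h(t,u)$ of pairs of successive observation times is bounded away from zero on the diagonal $t=u$.

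For one observation time, efficiency of the NPMLE was proved in GROENEBOOM AND WELLNER (1992) and HUANG AND WELLNER (1995).

GROENEBOOM (1995), Theorem 4.3, gives the result for two separated observation times, with proofs in GESKUS AND GROENEBOOM (1996, 1997). The non-separated case is treated in GESKUS AND GROENEBOOM (1999), Theorem 3.2, which is the closest earlier result. These theorems concern two observation times and a fixed distribution function $F_0$ with a density bounded away from zero. GROENEBOOM (2012) gives a survey.

SCHICK AND YU (2000) prove consistency in the mixed case model, where the number of observation times is random. We work in that model on $[0,1]$, with Lipschitz densities for the observation intervals and an intensity of observation times bounded away from zero. Our only condition on $F_0$ is
$$dF_0(x)+h(x,x)\,dx\ \ge\ c\,dx\qquad\text{for some }c>0 .$$
It holds under the assumptions of both earlier theorems, and *in the non-separated case it holds for every $F_0$*. Theorem 3.1 gives an efficient expansion of $\int k\hat F_n\,dx$, with a finite sample bound on the remainder which is uniform in $F_0$. For efficiency it suffices that $k$ is Hölder continuous of order greater than $1/2$.

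Theorem 4.1 deals with the separated case, under the same regularity of the observation scheme. There efficiency holds for every strictly increasing $F_0$ and every $k$ of bounded variation. It can fail if $F_0$ has a short flat piece, so the displayed condition cannot simply be omitted. JANKOWSKI (2014) found a related effect of flat pieces for the Grenander estimator.

Several tools are borrowed. From Geskus and Groeneboom we take the integral equation, its extension to distribution functions with flat pieces, and the idea of examining it at an extremum. Perturbing $\hat F_n$ by a function of $\hat F_n$ is a device used by Huang and Wellner. The convexity argument for the global rate follows VAN DE GEER (2000). The main new step is Proposition 1, which bounds the solution of the integral equation uniformly in the distribution function.

## 2 Interval censoring, mixed case

### 2.1 The model and the estimator

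Let $\mathcal F$ be the class of distribution functions on $[0,1]$. We put $F(0)=0$, so that an atom at zero is recorded as $F(0+)$. Let $X$ have distribution function $F_0\in\mathcal F$. The observation times $0<T_1<\dots<T_J<1$, and their number $J\ge1$, are independent of $X$. They cut $[0,1]$ into $J+1$ intervals, and we see which one contains $X$.

We write these intervals as $I=(t,u]$, including $0$ if $t=0$, and identify $I$ with the pair $(t,u)$. For a function $\psi$ we put $\psi(I)=\psi(u)-\psi(t)$. Let $\Lambda(B)$ be the expected number of the $J+1$ intervals that belong to a set $B$ of pairs. The observed interval has distribution $Q_0=Q_{F_0}$, where
$$dQ_F(I)=F(I)\,d\Lambda(I).$$

Let $\nu$ be Lebesgue measure on $(0,1)$ plus unit masses at $0$ and $1$. Throughout we assume the following, with constants $0<c\le1\le\lambda$.

**(H1)** $\Lambda$ has density $h$ with respect to $\nu\otimes\nu$ on $\{t<u\}$. Here $h$ is a symmetric function on $[0,1]^2$, $0\le h\le\lambda$, and
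$$|h(x,y)-h(x',y)|\le\lambda|x-x'|,\qquad x,x'\in(0,1),\ y\in[0,1].$$

**(H2)** The intensity of the observation times satisfies
$$g(x)=\int_{y<x}h(x,y)\,d\nu(y)\ge c,\qquad 0<x<1 .$$

If $J=2$, then $h$ is the joint density of the two times on the open triangle. The marginal densities are $h(x,0)$ and $h(x,1)$, and $g$ is their sum.

By telescoping, every bounded measurable $\psi$ satisfies
$$\int\psi(I)\,d\Lambda=\psi(1)-\psi(0).\tag{1}$$
From (1) and continuity we also get $g(x)=\int_{y>x}h(x,y)\,d\nu(y)$. With $\rho=c/(16\lambda)$, condition (H2) therefore gives
$$h(x,0)\ge c/2\quad(0<x\le\rho),\qquad h(x,1)\ge c/2\quad(1-\rho\le x<1).\tag{2}$$

We write $Qf=\int f\,dQ$. The norm of $L_2(Q_0)$ is $\|\cdot\|_{Q_0}$ and that of $L_2(0,1)$ is $\|\cdot\|_2$. The norms $\|k\|_{C^\alpha}$, $\|k\|_{\rm Lip}=\|k\|_{C^1}$ and $\|k\|_{BV}$ are $\sup|k|$ plus, respectively, the $\alpha$-Hölder constant, the Lipschitz constant and the total variation. In Sections 2 and 3, constants $C$ depend only on $c$ and $\lambda$.

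Let $Q_n$ be the empirical measure of $n$ independent observed intervals. The NPMLE $\hat F_n$ is any measurably chosen step function maximizing $Q_n\log F(I)$ over $\mathcal F$.

Let $\Xi_A$ be the set of $A$-Lipschitz functions on $[0,1]$ which vanish at $0$ and $1$. For $\xi\in\Xi_A$ define the score
$$\sigma_{F,\xi}(I)=(\xi\circ F)(I)/F(I),$$
with $0/0=0$. Then $|\sigma_{F,\xi}|\le A$, and $F+r\,\xi\circ F\in\mathcal F$ for $|r|\le1/A$. By (1), and by differentiating the log likelihood at $r=0$,
$$Q_F\,\sigma_{F,\xi}=0,\qquad Q_n\,\sigma_{\hat F_n,\xi}=0.\tag{3}$$

**Lemma 2.1** *If $\psi$ is bounded and measurable and $\psi(0)=0$, then $\|\psi\|_2^2\le C\int\psi(I)^2\,d\Lambda$.*

**Proof:** By (H1) and (H2),
$$c\,\psi(x)^2\le2\int_{y<x}\{\psi(x)-\psi(y)\}^2h(x,y)\,d\nu(y)+2\lambda\int_0^x\psi(y)^2\,dy .$$
Integrate in $x$ and apply Gronwall's inequality to $x\mapsto\int_0^x\psi^2$. □

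### 2.2 Global rate of convergence

We use the distance $d$, equivalent to the Hellinger distance, given by
$$d(F,G)^2=\int\frac{\{F(I)-G(I)\}^2}{F(I)+G(I)}\,d\Lambda .$$
Lemma 2.1 and the inequality $a\le3b+3(a-b)^2/(a+b)$, for $a,b\ge0$, give
$$\|F-F_0\|_2\le C\,d(F,F_0),\qquad Q_Ff^2\le3Q_0f^2+3\|f\|_\infty^2\,d(F,F_0)^2.\tag{4}$$

We need a rate of convergence without conditions on $F_0$. By bracketing entropy we mean the logarithm of the bracketing number. The ball $\{\|f\|_{BV}\le M\}$ has $\epsilon$-bracketing entropy at most $CM/\epsilon$ in $L_2(0,1)$. This follows from the bound for monotone functions in VAN DER VAART AND WELLNER (1996), Theorem 2.7.5.

**Lemma 2.2** *For $0<\epsilon\le1/2$, the class $\{I\mapsto F(I)^{1/2}:F\in\mathcal F\}$ has $\epsilon$-bracketing entropy at most $C\epsilon^{-1}\{\log(1/\epsilon)\}^{3/2}$ in $L_2(\Lambda)$.*

**Proof:** On $\{t=0\}$ and on $\{u=1\}$ we have monotone functions of one variable. So consider $0<t<u<1$.

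Let $z_j(x)$ be the midpoint of the dyadic cell of length $2^{-j}$ containing $x$, and put $r_j(x)=|F(x)-F(z_j(x))|^{1/2}$. This function is monotone on each half cell. On a cell it is at most the square root of the increment of $F$ over that cell. By the Cauchy–Schwarz inequality, $\|r_j\|_{BV}\le5\cdot2^{j/2}$.

Say that $(t,u)$ has level $j$ if $t$ and $u$ lie in different halves of one cell of length $2^{-j}$. For such pairs
$$F(I)^{1/2}=\{r_j(t)^2+r_j(u)^2\}^{1/2}.$$
A nonnegative bracket for $r_j$ of size $2^{j/2}\eta$ thus gives a bracket for $F(I)^{1/2}$, on the pairs of level $j$, of squared size at most $\lambda2^{-j}2^j\eta^2=\lambda\eta^2$. The entropy needed for this is $C/\eta$.

Do this for all $j<q=\lceil2\log_2(1/\epsilon)\rceil$, with $\eta=\epsilon/\sqrt q$. The remaining pairs have $\Lambda$-measure at most $\lambda\epsilon^2$, and there we use the bracket $[0,1]$. The resulting brackets have size at most $C\epsilon$, and the total entropy is at most $Cq^{3/2}/\epsilon$. □

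On $\{F_0(I)>0\}$ define
$$w_F(I)=\frac{F(I)-F_0(I)}{F(I)+F_0(I)},\qquad\bar\sigma_{F,\xi}(I)=\frac{(\xi\circ F)(I)}{\max\{F(I),F_0(I)/2\}}.$$
Let $\mathcal G$ consist of the functions $w_F$, $w_F^2$ and $\bar\sigma_{F,\xi}-\bar\sigma_{G,\chi}$, for $F,G\in\mathcal F$ and $\xi,\chi\in\Xi_1$. Put $\epsilon_n=n^{-1/3}(\log n)^{1/2}$.

**Lemma 2.3** *For every $F_0\in\mathcal F$ and $n\ge2$, with probability at least $1-Cn^{-2}$,*
$$|(Q_n-Q_0)f|\le C\epsilon_n(\epsilon_n+\|f\|_{Q_0})\quad\text{for all }f\in\mathcal G,\tag{5}$$
$$d(\hat F_n,F_0)\le C\epsilon_n,\qquad(Q_n+Q_0)\{I:\hat F_n(I)<F_0(I)/2\}\le C\epsilon_n^2.\tag{6}$$

**Proof:** Put $F_\pm=F\pm\xi\circ F\in\mathcal F$ and $r_\pm=\{F_\pm(I)/F_0(I)\}^{1/2}$. Then
$$\bar\sigma_{F,\xi}=(r_+^2-r_-^2)/\max(r_+^2+r_-^2,1).$$
So each of the three types of function in $\mathcal G$ is a fixed bounded Lipschitz function of at most four ratios $\{F_i(I)/F_0(I)\}^{1/2}$, with $F_i\in\mathcal F$. Since $dQ_0=F_0(I)\,d\Lambda$, the bound of Lemma 2.2 also holds for the bracketing entropy $H(\epsilon)$ of $\mathcal G$ in $L_2(Q_0)$.

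Let $Z_\delta$ be the supremum of $|(Q_n-Q_0)f|$ over $f\in\mathcal G$ with $\|f\|_{Q_0}<\delta$. By pointwise approximation it is a supremum over a countable class. Put $\mathcal J(\delta)=\int_0^\delta(1+H)^{1/2}$. We use two standard inequalities for uniformly bounded classes:
$$EZ_\delta\le C\,\frac{\mathcal J(\delta)}{\sqrt n}\Big(1+\frac{\mathcal J(\delta)}{\delta^2\sqrt n}\Big),\qquad P\Big\{Z_\delta>2EZ_\delta+C\Big(\delta\sqrt{\frac xn}+\frac xn\Big)\Big\}\le e^{-x}.$$
The first is Lemma 3.4.2 of VAN DER VAART AND WELLNER (1996). The second is Talagrand's inequality; see BOUSQUET (2002).

For $\delta\ge\epsilon_n$ we have $\mathcal J(\delta)\le C\sqrt n\,\epsilon_n\delta$. Taking $x=n\epsilon_n^2$ gives $Z_\delta\le C\epsilon_n\delta$, except with probability $\exp(-n^{1/3}\log n)$. A union bound over the $O(\log n)$ relevant values $\delta=2^j\epsilon_n$ proves (5).

Now write $w=w_{\hat F_n}$ and $d=d(\hat F_n,F_0)$. Comparing the likelihoods of $\hat F_n$ and $(\hat F_n+F_0)/2$ gives $Q_nw\ge Q_n\log(1+w)\ge0$. By (1), $Q_0w=-d^2/2$. Also $Q_0w^2\le d^2$. So (5) gives $d^2\le C\epsilon_n(\epsilon_n+d)$, that is, $d\le C\epsilon_n$. Applying (5) to $w^2$ gives $Q_nw^2\le C\epsilon_n^2$. Finally, $w^2\ge1/9$ on the set in (6). □

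## 3 Estimation of smooth functionals

### 3.1 Information lower bounds

We consider functionals $K$ satisfying

**(D)** $\quad K(G)-K(F_0)=\int_0^1k(x)\{G(x)-F_0(x)\}\,dx+O(\|G-F_0\|_2^2),\qquad G\in\mathcal F.$

This is condition (D1) of GROENEBOOM (1995) after integration by parts, with $k=-\tilde\kappa'$. For the mean, $k=-1$.

An *integrated score* is a function $\psi(x)=\int_{[0,x]}a\,dF_0$, with $\psi(0)=0$, where $a\in L_2(F_0)$ has mean zero. The corresponding score in the observation space is $\psi(I)/F_0(I)$. Let $\mathcal T$ be the closure of these scores in $L_2(Q_0)$. Scores for the distribution of the observation times are orthogonal to $\mathcal T$ and play no role.

By Lemma 2.1, $|\int k\psi\,dx|\le C\|k\|_2\|\psi(I)/F_0(I)\|_{Q_0}$. So for $k\in L_2(0,1)$ there is a unique $\tilde\theta_k\in\mathcal T$ such that
$$\int\tilde\theta_k(I)\,\psi(I)\,d\Lambda=\int k\psi\,dx\quad\text{for all integrated scores }\psi.\tag{7}$$
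It is linear in $k$, and
$$Q_0\tilde\theta_k=0,\qquad\|\tilde\theta_k\|_{Q_0}\le C\|k\|_2.\tag{8}$$
This is the canonical gradient, and $\|\tilde\theta_k\|_{Q_0}^2$ is the information lower bound; see VAN DER VAART (1991). Define
$$R_n(k)=\int k(\hat F_n-F_0)\,dx-Q_n\tilde\theta_k .$$
By (4) and (6), the last term of (D) is $O_p(\epsilon_n^2)$ at $G=\hat F_n$. Hence $R_n(k)=o_p(n^{-1/2})$ implies that $K(\hat F_n)$ is asymptotically linear with the efficient influence function, and in particular that
$$\sqrt n\,\{K(\hat F_n)-K(F_0)\}\xrightarrow{\mathcal D}N\big(0,\|\tilde\theta_k\|_{Q_0}^2\big).\tag{9}$$

### 3.2 Bounded solutions of the integral equation

Let $\mathcal F_c$ be the class of $F\in\mathcal F$ satisfying

**(C)** $\quad F(y)-F(x)+\int_x^yh(z,z)\,dz\ge c\,(y-x),\qquad0\le x<y\le1.$

**Proposition 1** *Let $F\in\mathcal F_c$ and let $k$ be Lipschitz. With $A=C\|k\|_{\rm Lip}$, there exist $\xi\in\Xi_A$ and a measurable function $\theta$ such that*
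$$|\theta|\le A,\qquad\theta(I)F(I)=(\xi\circ F)(I),$$
*and, for every bounded measurable $\psi$ with $\psi(0)=\psi(1)=0$,*
$$\int\theta(I)\,\psi(I)\,d\Lambda=\int k\psi\,dx.\tag{10}$$

We call $(\xi,\theta)$ a *solution at $F$*. Note that $\theta$ is also defined where $F(I)=0$, and that $\psi$ in (10) need not be an integrated score.

**Proof:** We first solve a discrete equation. Let $V=\{0,1/N,\dots,1\}$ and $V^\circ=V\setminus\{0,1\}$. Let $\nu_N$ give mass $1/N$ to each point of $V^\circ$, and mass $1$ to $0$ and to $1$. The function
$$p(x)=(1-1/N)F(x)+x/N$$
is strictly increasing and satisfies (C) with constant $c/2$. For a function $\phi$ on $V$ with $\phi(0)=\phi(1)=0$, put
$$s(x,y)=\frac{\phi(x)-\phi(y)}{|p(x)-p(y)|},\qquad s(x,x)=0 .$$
These slopes are antisymmetric and have the following property.

(∗) If $x<z<y$, then $s(y,x)$ is the average of $s(y,z)$ and $s(z,x)$, with weights proportional to $p(y)-p(z)$ and $p(z)-p(x)$.

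The discrete equation is
$$\int s(x,y)h(x,y)\,d\nu_N(y)=k(x),\qquad x\in V^\circ.\tag{11}$$
Suppose that $\phi$ solves (11) and that $\max|s|=1$. Put $\eta=\|k\|_{\rm Lip}+1/N$. In steps I to V we show that $\eta\ge\eta_0$, for a constant $\eta_0(c,\lambda)>0$.

For this we may assume that $\eta$ is smaller than any given positive constant depending on $c$ and $\lambda$. Approximating integrals by Riemann sums, we then have
$$\int_{y<x}h(x,y)\,d\nu_N(y)\ge c/2,\qquad x\in V^\circ.\tag{12}$$
Define
$$m(x)=\int|s(x,y)|\,h(x,y)\,d\nu_N(y),\qquad\mu=\int m\,d\nu_N .$$

**I.** *We have $\mu\le C\eta^{1/2}$.*

Integrate (11) over a set $B\subset V^\circ$. By antisymmetry,
$$\Big|\int_B\int_{V\setminus B}s\,h\,d\nu_N\,d\nu_N\Big|\le\eta .$$
List the points where $\phi>0$ in decreasing order of $\phi$. Divide the list into consecutive groups of $\lceil N\eta^{1/2}\rceil$ points, the last group possibly being smaller. If $B$ is the union of the first $j$ groups, then $s\ge0$ on $B\times(V\setminus B)$. So the last display holds with $|s|$ in place of $s$. Do the same for $-\phi$.

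There are at most $C\eta^{-1/2}$ such sets $B$, and each group has mass at most $2\eta^{1/2}$. A pair with $s(x,y)\ne0$ is either separated by one of the sets $B$ or lies within one group. Pairs of the first kind contribute at most $C\eta^{-1/2}\eta$ to $\mu$. Those of the second kind contribute at most $2\lambda\eta^{1/2}$, since $|s|\le1$.

**II.** *We have $\max|\phi|\le C\eta^{1/2}$.*

Since $|\phi(x)-\phi(y)|\le|s(x,y)|$, (12) gives
$$\tfrac c2|\phi(x)|\le m(x)+\lambda\int_{y<x}|\phi|\,d\nu_N,\qquad x\in V^\circ .$$
By the discrete Gronwall inequality, $\int|\phi|\,d\nu_N\le C\mu$. Let $|\phi|$ be maximal at $x$, say with $\phi(x)>0$. Then $s(x,y)\ge\phi(x)-\phi(y)\ge0$ for all $y$. So (11) gives $\eta\ge\frac c2\phi(x)-C\mu$.

**III.** *For all $x,y\in V$,*
$$|x-y|\,|s(x,y)|\le C\{\eta^{1/2}+m(x)+m(y)\}.\tag{13}$$

Let $x<y$. For neighbouring points the left side is at most $1/N\le\eta$.

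Next let $2/N\le y-x\le\rho$. If $p(y)-p(x)\ge c(y-x)/4$, then (13) follows from step II. Otherwise (C) provides a point $z_0\in(x,y)$ with $h(z_0,z_0)\ge c/4$. Then $h(x,z)$ and $h(y,z)$ are at least $c/8$ for all $z\in(x,y)$. This follows from (H1), or from (2) if $x=0$ or $y=1$. By (∗), $|s(x,y)|\le|s(x,z)|+|s(y,z)|$. The grid points $z\in(x,y)$ have mass at least $(y-x)/2$, and integrating over them gives
$$\tfrac c{16}(y-x)\,|s(x,y)|\le m(x)+m(y).$$

If $y-x>\rho$, divide $[x,y]$ into equal parts of length between $\rho/3$ and $\rho/2$. Within distance $\rho/12$ of each inner division point there is a grid point where $m\le C\mu$. These grid points form a chain from $x$ to $y$ with steps of length between $\rho/6$ and $\rho$. Apply the preceding case to each step, and use (∗).

**IV.** *For all $x\in V^\circ$,*
$$m(x)\le C\eta^{1/8},\qquad\int|s(x,y)|\,d\nu_N(y)\le C\eta^{1/16}.\tag{14}$$

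The pairs with $0<|x-y|\le\eta^{1/4}$ have $\nu_N\otimes\nu_N$-measure at most $C\eta^{1/4}$. Using $|s|\le1$ for them, and (13) with step I for the others, we get
$$\iint|s|\,d\nu_N\,d\nu_N\le C\eta^{1/4}.$$
Fix $x\in V^\circ$, and suppose that $s(x,y)>0>s(x,z)$. Then
$$\phi(z)-\phi(y)=|s(x,z)|\,|p(z)-p(x)|+|s(x,y)|\,|p(x)-p(y)| .$$
By the triangle inequality,
$$|s(z,y)|\ge\min\{|s(x,y)|,|s(x,z)|\}\ge|s(x,y)s(x,z)| .$$
Let $P_+$ and $P_-$ be the $\nu_N$-integrals of the positive and negative parts of $s(x,\cdot)h(x,\cdot)$. It follows that $P_+P_-\le C\eta^{1/4}$. By (11), $P_+-P_-=k(x)$. Hence
$$m(x)^2=k(x)^2+4P_+P_-\le C\eta^{1/4}.$$
Also $m(0),m(1)\le\mu$, so that $m\le C\eta^{1/8}$ on all of $V$.

For the second bound in (14), use (13) when $|x-y|>\eta^{1/16}$. The other points of $V^\circ$ contribute at most $2\eta^{1/16}$. An endpoint within distance $\eta^{1/16}$ of $x$ contributes at most $2m(x)/c$, by (2).

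**V.** *We have $\eta\ge\eta_0$.*

By (∗), the maximum of $|s|$ is attained at neighbours $x$ and $x'=x+1/N$. Changing the signs of $\phi$ and $k$ if necessary, we may assume $s(x',x)=1$. Both points lie in $V^\circ$, by (14), because the endpoints have mass one.

Put $\pi=p(x')-p(x)$. From (∗) and $|s|\le1$ we obtain
$$s(x',y)-s(x,y)\ \begin{cases}\ge\pi\{1-s(x,y)\},&y<x,\\ =1,&y\in\{x,x'\},\\ \ge0,&y>x'.\end{cases}$$
Subtracting the equations (11) at $x'$ and $x$ gives
$$\begin{aligned}k(x')-k(x)&=\int\{s(x',y)-s(x,y)\}h(x,y)\,d\nu_N(y)+\int s(x',y)\{h(x',y)-h(x,y)\}\,d\nu_N(y)\\&\ge\pi\{c/2-m(x)\}+h(x,x)/N-C\eta^{1/16}/N .\end{aligned}$$
By (14), $m(x)\le c/4$. By (C) and (H1), $N\pi+h(x,x)\ge c/2-2\lambda/N\ge c/4$. Multiplying the display by $N$, we find
$$\eta\ge c^2/16-C\eta^{1/16},$$
which proves the claim.

**VI.** *Existence and passage to the limit.*

Let $N\ge2/\eta_0$. By homogeneity, every solution of (11) satisfies $\max|s|\le A=(2/\eta_0)\|k\|_{\rm Lip}$. Taking $k=0$ shows that the square linear system (11) is nonsingular. So it has a solution, and we now attach the index $N$ to $\phi$, $p$ and $s$. By linear interpolation, $\phi_N=\xi_N\circ p_N$ on $V$, with $\xi_N\in\Xi_A$.

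Put $x_N=\min(\lceil Nx\rceil,N-1)/N$ for $0<x<1$, and $x_N=x$ at the endpoints. By right continuity, $p_N(x_N)\to F(x)$. Along a subsequence, $\xi_N$ converges uniformly to some $\xi\in\Xi_A$, and $\theta_N(t,u)=s_N(u_N,t_N)$ converges weakly in $L_2(\Lambda)$ to some $\theta$. Passing to the limit in
$$\theta_N(t,u)\{p_N(u_N)-p_N(t_N)\}=\xi_N(p_N(u_N))-\xi_N(p_N(t_N))$$
gives $\theta(I)F(I)=(\xi\circ F)(I)$ almost everywhere. After a change on a null set, this identity and $|\theta|\le A$ hold everywhere.

Finally, (11) and (H1) give, uniformly in $x\in(0,1)$,
$$\int s_N(x_N,y_N)h(x,y)\,d\nu(y)=k(x)+O(1/N).$$
Multiply by $\psi(x)$ and integrate. By antisymmetry the left side becomes $\int\theta_N(I)\psi(I)\,d\Lambda$, and (10) follows. □

**Remark 3.1.** For $\xi\in\Xi_A$ we have $|(\xi\circ F_0)(I)|\le AF_0(I)$, so $\xi\circ F_0$ is an integrated score. A solution $(\xi_0,\theta_0)$ at $F_0$ therefore has $\theta_0\in\mathcal T$. By (7), $\theta_0$ is a version of $\tilde\theta_k$.

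### 3.3 Asymptotic efficiency of the NPMLE

The NPMLE need not belong to $\mathcal F_c$. The next lemma shows that it nevertheless has a score close to $\theta_0$.

**Lemma 3.1** *Let $F_0\in\mathcal F_c$ and $\|k\|_{\rm Lip}\le1$, and let $(\xi_0,\theta_0)$ be a solution at $F_0$. If $F\in\mathcal F$ and $d(F,F_0)\le\epsilon$, where $0<\epsilon\le1/2$, then there is a $\xi\in\Xi_C$ with*
$$\|\sigma_{F,\xi}-\theta_0\|_{Q_0}^2\le C\epsilon^2\log(1/\epsilon).$$

**Proof:**

**I.** *An intermediate distribution function.* Put $\gamma(x)=h(x,x)$, which is $2\lambda$-Lipschitz on $(0,1)$, and let $U=\{\gamma<c/2\}$. Condition (C) gives $dF_0\ge(c-\gamma)\,dx$. Define
$$b=\frac c{4\lambda}\min\{(\gamma-c/4)^+,\,c/4\}.$$
Outside $U$ this function equals $b_0=c^2/(16\lambda)$, and $|b'|\le(c/2)1_U$ almost everywhere. So $F_0+b$ and $F_0-b$ are nondecreasing on $(0,1)$. Let
$$G=\max\{F_0-b,\ \min(F,F_0+b)\}\ \text{ on }(0,1),\qquad G(0)=0,\quad G(1)=1 .$$
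Then $G$ is nondecreasing and lies between $F$ and $F_0$. It equals $F_0$ on the open set $\{\gamma<c/4\}$. Hence $G\in\mathcal F_{c/4}$.

Put $D=F-F_0$ and $e=|G-F|\le|D|$. The function $e$ vanishes outside $U\cup E$, where $E=\{|D|>b_0\}$. By (4), $E$ has Lebesgue measure at most $C\epsilon^2$.

**II.** *The cost of replacing $F$ by $G$.* Let
$$\omega_I(r)=\frac{r^2}{F_0(I)+|r|},\qquad z(I)=e(t)+e(u)+|D(I)| .$$
We claim that
$$\int\omega_I(z(I))\,d\Lambda\le C\epsilon^2\log(1/\epsilon).\tag{15}$$
The function $\omega_I$ increases with $|r|$, and $\omega_I(r+r')\le2\omega_I(r)+2\omega_I(r')$. Also $\int\omega_I(D(I))\,d\Lambda\le2\epsilon^2$. If $t=0$ or $u=1$, then $z(I)\le2|D(I)|$. So it remains to bound
$$\int_{U\cup E}\int_0^1\frac{e(x)^2}{|F_0(x)-F_0(y)|+e(x)}\,dy\,dx .$$
The set $E$ contributes at most $C\epsilon^2$. If $x\in U$, then $\gamma\le3c/4$ within distance $c/(8\lambda)$ of $x$. Hence $|F_0(x)-F_0(y)|\ge|x-y|/C$ for all $y$. Replacing $e(x)$ by $\max\{e(x),\epsilon\}$, we bound the inner integral by
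$$\int_0^1\frac{e(x)^2+\epsilon^2}{|x-y|/C+\epsilon}\,dy\le C\{D(x)^2+\epsilon^2\}\log(1/\epsilon).$$
Together with (4), this proves (15). Since $|G(I)-F_0(I)|\le z(I)$, we also get
$$d(G,F_0)^2\le2\int\omega_I(z(I))\,d\Lambda\le C\epsilon^2\log(1/\epsilon).\tag{16}$$

**III.** *Comparison of the solutions.* Let $(\xi,\theta)$ be a solution at $G$, given by Proposition 1 with $c/4$ in place of $c$. Subtract the two equations (10), with $\psi=\xi\circ G-\xi_0\circ F_0$. This gives
$$\int(\theta-\theta_0)\{\theta\,G(I)-\theta_0F_0(I)\}\,d\Lambda=0,$$
or equivalently
$$\int(\theta-\theta_0)^2(G+F_0)(I)\,d\Lambda=-\int(\theta-\theta_0)(\theta+\theta_0)(G-F_0)(I)\,d\Lambda .$$
Both solutions are bounded by $C$. So the Cauchy–Schwarz inequality yields
$$\|\theta-\theta_0\|_{Q_0}\le C\,d(G,F_0).\tag{17}$$

Write $\sigma=\sigma_{F,\xi}$. We have
$$(\sigma-\theta)F_0(I)=(\sigma-\theta)(F_0-G)(I)+\sigma\,(G-F)(I)+(\xi\circ F-\xi\circ G)(I),$$
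which is at most $Cz(I)$ in absolute value. Since also $|\sigma-\theta|\le C$, it follows that $|\sigma-\theta|\{F_0(I)+z(I)\}\le Cz(I)$. Therefore
$$(\sigma-\theta)^2F_0(I)\le C\,\omega_I(z(I)).$$
The lemma now follows from (15), (16) and (17). □

We can now prove the main result.

**Theorem 3.1** *Let (H1) and (H2) hold, and let $0<\alpha\le1$. There is a constant $C$, depending only on $c$ and $\lambda$, such that for all $n\ge2$ and all $k$ with $\|k\|_{C^\alpha}<\infty$,*
$$\sup_{F_0\in\mathcal F_c}\big\{E_{F_0}R_n(k)^2\big\}^{1/2}\le C\,\|k\|_{C^\alpha}\,n^{-(1+\alpha)/3}(\log n)^{\alpha+1/2}.\tag{18}$$
*If $F_0\in\mathcal F_c$ and $K$ satisfies (D) with such a $k$ and $\alpha>1/2$, then $K(\hat F_n)$ is asymptotically efficient and (9) holds.*

*If $h(x,x)\ge c$ on $(0,1)$, then $\mathcal F_c=\mathcal F$, and these conclusions hold for all distributions on $[0,1]$.*

**Proof:** First let $\|k\|_{\rm Lip}\le1$, and let $(\xi_0,\theta_0)$ be a solution at $F_0$. By Remark 3.1 we may take $\tilde\theta_k=\theta_0$. Then $|R_n(k)|\le C$. So it suffices to consider $n\ge n_0(c,\lambda)$ and to work on the event of Lemma 2.3.

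**I.** By (6) and Lemma 3.1 there is a $\xi\in\Xi_C$ such that $\sigma=\sigma_{\hat F_n,\xi}$ satisfies
$$\|\sigma-\theta_0\|_{Q_0}\le C\epsilon_n(\log n)^{1/2}.\tag{19}$$
Equation (10), with $\psi=\hat F_n-F_0$, gives $\int k(\hat F_n-F_0)\,dx=Q_{\hat F_n}\theta_0$. By (3), $Q_n\sigma=Q_{\hat F_n}\sigma=0$. Hence
$$R_n(k)=(Q_n-Q_0)(\sigma-\theta_0)-(Q_{\hat F_n}-Q_0)(\sigma-\theta_0).\tag{20}$$

**II.** By the Cauchy–Schwarz inequality, (4), (6) and (19), the second term of (20) is bounded in absolute value by
$$d(\hat F_n,F_0)\,\big\{(Q_{\hat F_n}+Q_0)(\sigma-\theta_0)^2\big\}^{1/2}\le C\epsilon_n^2(\log n)^{1/2}.$$

**III.** Let $\bar\sigma=\bar\sigma_{\hat F_n,\xi}$. The difference $\sigma-\bar\sigma$ is bounded and vanishes outside the set in (6). Therefore
$$|(Q_n-Q_0)(\sigma-\bar\sigma)|\le C\epsilon_n^2,\qquad\|\sigma-\bar\sigma\|_{Q_0}\le C\epsilon_n .$$
On $\{F_0(I)>0\}$ we have $\theta_0=\bar\sigma_{F_0,\xi_0}$, so $(\bar\sigma-\theta_0)/C\in\mathcal G$. By (5) and (19), the first term of (20) is also bounded by $C\epsilon_n^2(\log n)^{1/2}$. This proves (18) for $\alpha=1$.

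**IV.** Let $\|k\|_{C^\alpha}\le1$, and let $k_q$ interpolate $k$ linearly at the points $j/q$. Then $\|k_q\|_{\rm Lip}\le q^{1-\alpha}$ and $\|k-k_q\|_\infty\le q^{-\alpha}$. By (4), (6) and (8),
$$\{ER_n(k-k_q)^2\}^{1/2}\le C\epsilon_n\|k-k_q\|_2 .$$
By linearity of $R_n$,
$$\{ER_n(k)^2\}^{1/2}\le C\{q^{1-\alpha}\epsilon_n^2(\log n)^{1/2}+q^{-\alpha}\epsilon_n\}.$$
Taking $q=\lceil n^{1/3}/\log n\rceil$ gives (18). The bound is $o(n^{-1/2})$ if $\alpha>1/2$, which gives (9). The last assertion is immediate from (C). □

**Remark 3.2.** Theorem 3.1 contains Theorem 4.3 of GROENEBOOM (1995), after rescaling the observation window $[0,M]$. Conditions (S1), (S2) and (L1) of that paper give (H1) and (H2). Its conditions (S5) and (L2) make $k$ Lipschitz, and (D2) gives (C). The separation condition (S3) is not used.

**Remark 3.3.** Let the observation times be the order statistics of a fixed number $J\ge2$ of independent draws from a Lipschitz density which is bounded away from zero on $[0,1]$. Then (H1), (H2) and $h(x,x)\ge c$ hold for suitable constants. By (8) and (18), $n$ times the mean squared error of the NPMLE of any fixed moment differs from the information bound by $O(n^{-1/6}(\log n)^{3/2})$, uniformly over all distributions on $[0,1]$.

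## 4 The separated case

We now assume, for some $\epsilon_0\in(0,1)$:

**(S)** $\quad h(x,y)=0$ if $x,y\in(0,1)$ and $|x-y|\le\epsilon_0$.

Condition (C) then requires $dF_0\ge c\,dx$. The next theorem shows that strict monotonicity is enough for efficiency, and that some condition of this kind is needed.

For two observation times and a positive continuous density $f_0$, the bound $O_p(n^{-1/2})$ for $\int k(\hat F_n-F_0)\,dx$, uniformly over $\|k\|_{BV}\le1$, is Corollary 4.3 of GROENEBOOM (1996). Like that proof, ours uses the inequalities characterizing the NPMLE, here in the manner of the lemma of MARSHALL (1970).

**Theorem 4.1** *Let (H1), (H2) and (S) hold.*

*(i) If $F_0$ is strictly increasing on $[0,1]$, then, for suitable versions of $\tilde\theta_k$,*
$$\sup_{\|k\|_{BV}\le1}|R_n(k)|=o_p(n^{-1/2}).$$
*In particular, (9) holds if $K$ satisfies (D) with $k$ of bounded variation.*

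*(ii) Suppose that $0<F_0<1$ on $(0,1)$ and $\inf_{y-x\ge\epsilon_0}\{F_0(y)-F_0(x)\}>0$, but that $F_0$ is constant on some nonempty open interval. Then (9) fails for a functional $K(F)=\int kF\,dx$ with $k$ of bounded variation. If $F_0$ is Lipschitz, $k$ can be taken Lipschitz.*

**Proof:** Constants may now also depend on $F_0$ and $\epsilon_0$. Write $D=\hat F_n-F_0$. By (4) and (6), $\|D\|_2=O_p(\epsilon_n)$.

**I.** *Notation.* Let $\mathcal F^\delta$ be the class of $F\in\mathcal F$ with $F(y)-F(x)\ge\delta$ whenever $y-x\ge\epsilon_0$. In both parts, $F_0\in\mathcal F^\delta$ for small $\delta>0$. For $F\in\mathcal F^\delta$ and a function $\zeta$ on $(0,1)$, put $v_F=F(1-F)$ and
$$S_F\zeta(I)=(v_F\zeta)(I)/F(I).$$
This is to be read as $\{1-F(u)\}\zeta(u)$ if $t=0$, and as $-F(t)\zeta(t)$ if $u=1$. By (1), $Q_FS_F\zeta=0$.

By (S), on each of the three types of interval ($t=0$, $u=1$, or neither), $S_F\zeta$ is $\Lambda$-almost everywhere a fixed function of $F(t),F(u),\zeta(t),\zeta(u)$, Lipschitz on bounded sets. Hence the class
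$$\{S_F\zeta:F\in\mathcal F^\delta,\ \|\zeta\|_{BV}\le C\}$$
has bracketing entropy $O(1/\epsilon)$ and is $Q_0$-Donsker. On this class,
$$|S_F\zeta-S_{F_0}\zeta|\le C\{|F-F_0|(t)+|F-F_0|(u)\}.\tag{21}$$

On $(0,1)^2$ let $q_F(x,y)=h(x,y)/\max\{|F(x)-F(y)|,\delta\}$. As a function of either variable, this kernel has uniformly bounded $BV$ norm. For bounded $\psi$ vanishing at $0$ and $1$, Fubini's theorem gives
$$\int S_F\zeta(I)\,\psi(I)\,d\Lambda=\int\psi\,A_F\zeta\,dx,\tag{22}$$
where
$$A_F\zeta(x)=\beta_F(x)\zeta(x)-\int_0^1q_F(x,y)v_F(y)\zeta(y)\,dy,$$
$$\beta_F(x)=h(x,0)\{1-F(x)\}+h(x,1)F(x)+v_F(x)\int_0^1q_F(x,y)\,dy .$$

**II.** *The canonical gradient in part (i).* The function $\beta_{F_0}$ has bounded variation. It is bounded away from zero, by (2) near the endpoints and by $\beta_{F_0}\ge c\,v_{F_0}$ elsewhere. So, on $L_2(0,1)$, the operator $A_{F_0}$ is an invertible operator plus a compact one.

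If $A_{F_0}\zeta=k$, the equation itself provides a version of $\zeta$ with $\|\zeta\|_{BV}\le C(\|k\|_{BV}+\|\zeta\|_2)$. If $k=0$, then (22) with $\psi=v_{F_0}\zeta$, together with Lemma 2.1, gives $\zeta=0$. By the Fredholm alternative $A_{F_0}$ has a bounded inverse, and $\zeta_k=A_{F_0}^{-1}k$ satisfies $\|\zeta_k\|_{BV}\le C\|k\|_{BV}$.

Since $F_0$ is strictly increasing, $1_{(0,x]}=1\{F_0\le F_0(x)\}$ on $(0,1)$. So the functions $\chi\circ F_0$, with $\chi$ Lipschitz, are dense in $L_2(0,1)$. For these, $S_{F_0}(\chi\circ F_0)\in\mathcal T$ by Remark 3.1. As $S_{F_0}$ is bounded from $L_2(0,1)$ to $L_2(Q_0)$, we get $S_{F_0}\zeta_k\in\mathcal T$. By (22) and (7) we may take $\tilde\theta_k=S_{F_0}\zeta_k$.

**III.** *Reduction to the empirical score.* The estimator $\hat F_n$ is monotone and converges in $L_2$, in probability, to a strictly increasing function. So, for small $\delta$, $\hat F_n\in\mathcal F^\delta$ with probability tending to one. For the same reason, the maximal length $\ell_n$ of its intervals of constancy is $o_p(1)$.

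Let $\sigma=S_{\hat F_n}\zeta_k$. The computation leading to (20) now gives
$$R_n(k)=(Q_n-Q_0)(\sigma-\tilde\theta_k)-\int(\sigma-\tilde\theta_k)D(I)\,d\Lambda-Q_n\sigma .$$
By (21) and the Donsker property, the first term is $o_p(n^{-1/2})$ and the second is $O(\|D\|_2^2)$. Both bounds are uniform over $\|k\|_{BV}\le1$.

We can write $Q_nS_{\hat F_n}\zeta=\int\zeta\,dW_n$, where $W_n$ is a signed measure on the observation times. Let $M_n$ be the supremum of $|W_n(B)|$ over intervals $B\subset(0,1)$. Summation by parts gives
$$\sup_{\|k\|_{BV}\le1}|R_n(k)|\le CM_n+o_p(n^{-1/2}).\tag{23}$$

**IV.** *A bound for $M_n$.* Put $\|D\|_*=\sup_{\|k\|_{BV}\le1}|\int kD\,dx|$. By (22),
$$W_n(B)=(Q_n-Q_0)S_{\hat F_n}1_B-\int D\,A_{\hat F_n}1_B\,dx .$$
Use asymptotic equicontinuity for the first term and the $BV$ bound on $q_{\hat F_n}$ for the second. For all intervals $B$ of length at most $\ell_n$ we obtain
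$$\Big|W_n(B)+\int_B\beta_{\hat F_n}D\,dx\Big|\le r_n,\qquad\text{where }r_n=o_p(n^{-1/2})+C\ell_n\|D\|_* .\tag{24}$$

Let $B$ be a maximal interval of constancy of $\hat F_n$ in $(0,1)$. Suppose first that $0<\hat F_n<1$ on $B$. Without losing monotonicity, we may lower $\hat F_n$ slightly on an initial segment of $B$, or raise it on a final segment. Neither change can increase the likelihood. So $W_n$ is nonnegative on initial segments and nonpositive on final segments, and $W_n(B)=0$. If $\hat F_n$ equals $0$ or $1$ on $B$, then $W_n$ vanishes on $B$, because $\hat F_n(I)>0$ for every observed interval. The same statements then hold trivially.

On $B$ the function $D$ is nonincreasing. Apply (24) to the initial segment where $D>0$ and to the final segment where $D<0$. This gives $\int_B\beta_{\hat F_n}|D|\,dx\le2r_n$. By (24) again, $|W_n(B')|\le3r_n$ for every subinterval $B'$ of $B$. An arbitrary interval consists of complete intervals of constancy and at most two partial ones, so $M_n\le6r_n$.

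Now (23) yields
$$\sup_{\|k\|_{BV}\le1}|R_n(k)|\le o_p(n^{-1/2})+o_p(1)\,\|D\|_* .$$
By the Donsker property, $\|D\|_*\le\sup_{\|k\|_{BV}\le1}|R_n(k)|+O_p(n^{-1/2})$. These two inequalities prove (i).

**V.** *Proof of (ii).* Let $G$ be a Lipschitz distribution function with compact support inside the open interval on which $F_0$ is constant. Put
$$\zeta=(G-F_0)/v_{F_0},\qquad k=A_{F_0}\zeta,\qquad f(I)=S_{F_0}\zeta(I)=G(I)/F_0(I)-1 .$$
To the left of the support of $G$ we have $\zeta=-1/(1-F_0)$, and to the right $\zeta=1/F_0$. So $\zeta$ and $k$ have bounded variation, and they are Lipschitz if $F_0$ is.

By (22) and (7), $\tilde\theta_k$ is the projection of $f$ on $\mathcal T$. Suppose that $f\in\mathcal T$. Since $F_0(I)>0$ for $\Lambda$-almost all $I$, Lemma 2.1 would make $G-F_0$ an $L_2$-limit of integrated scores. This is impossible, because integrated scores are constant on the flat interval and $G-F_0$ is not. Hence
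$$\|f\|_{Q_0}>\|\tilde\theta_k\|_{Q_0}.\tag{25}$$

Moving $\hat F_n$ towards $G$ cannot increase the likelihood, so $Q_n\{G(I)/\hat F_n(I)\}\le1$. By convexity, $1/\hat F_n(I)\ge1/F_0(I)-D(I)/F_0(I)^2$. Therefore
$$Q_nf\le Q_n\frac{G(I)D(I)}{F_0(I)^2}=Q_0\frac{G(I)D(I)}{F_0(I)^2}+o_p(n^{-1/2})=\int kD\,dx+o_p(n^{-1/2}).$$
The first equality holds because $G(I)/F_0(I)^2$ is bounded $\Lambda$-almost everywhere, the functions $I\mapsto F(I)$ form a Donsker class, and $\|D\|_2\to0$ in probability. The second follows from (1) and (22).

Since $Q_0f=0$, the central limit theorem gives
$$\liminf_{n\to\infty}P\Big\{\sqrt n\int kD\,dx>1\Big\}\ge P\big\{N(0,\|f\|_{Q_0}^2)>1\big\}.$$
By (25), this is incompatible with (9). □

**Remark 4.1.** Part (ii) applies, for instance, to two observation times with density proportional to $(u-t-1/4)^+$, when $F_0$ is uniform on $[0,0.45]\cup[0.55,1]$. If the observation times are instead uniform on the triangle $\{0<t<u<1\}$, Theorem 3.1 gives efficiency at the same $F_0$ for every Lipschitz $k$. Neither theorem covers situations in which both (S) and (C) fail.
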